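# Superlinear Convergence from Function Values under Second-Order gph-Regularity and Quadratic Growth, with Applications to Bilevel Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** For smooth functions, the second-order sufficient condition makes superlinear convergence possible. We prove the same for nonsmooth, nonconvex functions that are second-order gph-regular in the sense of Liu, Xu and Zhang. Consider any continuous function on a cube whose unique minimizer is an interior point at which the function is second-order gph-regular and grows quadratically. One deterministic algorithm, which sees only exact function values, minimizes every such function R-superlinearly in the number of evaluations. Piecewise $C^2$ functions with quadratic growth are covered without Clarke regularity, strict complementarity or independence of gradients. The algorithm involves an enumeration and is not intended for computation, and no algorithm can guarantee a prescribed superlinear rate on this class. For piecewise $C^2$ functions with quadratic growth and a gradient oracle, we also show that a restarted cutting-plane method with suitable radii converges locally at a dimension-free linear rate. Both results apply locally to bilevel programs whose lower level satisfies the MFCQ, SSOSC and CRCQ, under metric subregularity and quadratic growth at the upper level.

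## 1 Introduction

Second-order sufficient conditions certify a minimizer, and in smooth optimization they also allow it to be found quickly. Liu, Xu and Zhang [15] recently developed the first of these roles for the problem

$$
(P)\qquad \min f(x)\quad\text{s.t.}\quad G(x)\in K
$$

with Lipschitz data. They introduced *second-order gph-regularity*, a two-sided form of the epi-regularity in [2]. It holds for piecewise $C^2$ ($PC^2$) mappings and is preserved by composition. From it they obtained no-gap conditions for $(P)$ and for bilevel programs. We ask whether these conditions also play the second role.

Superlinear convergence from function values is classical for smooth functions [16]. The nonsmooth results known to us need derivatives and further structure. The $\mathcal{VU}$-algorithm [17] treats structured convex functions. The bundle Newton method [12] and higher-order cutting-plane models [5] use second derivatives of max-type functions. The method of [3] needs sharp growth and the optimal value.

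Even linear convergence is delicate. It is known for piecewise smooth functions under convexity assumptions [7, 13, 20], and for degenerate nonlinear programs whose constraints are given explicitly [1]. Davis and Jiang [4] obtain $O(\log^3(1/\varepsilon))$ oracle calls under assumptions that hold generically. Lewis and Pirani [11] show that quadratic growth of a $PC^2$ function does not imply the growth condition behind fast Goldstein-type methods.

Our main result, Theorem 3.6, shows that second-order gph-regularity and quadratic growth at the minimizer are enough for R-superlinear convergence. The algorithm receives only exact function values and knows no constant or structure of $f$. The result concerns the number of evaluations: we give no bound on the work between evaluations or on the time at which the fast rate sets in. Proposition 3.7 shows that the conclusion cannot be improved to any prescribed rate.

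The proof cannot imitate Newton's method, because the second-order term of $f$ may depend on the direction in a nondifferentiable or discontinuous way. We use instead its invariance under anisotropic dilations. The unknown position of this term ranges over a finite-dimensional group, and one generic function value lowers the affine dimension of any distribution of candidate positions (Lemma 3.2). A volume argument turns this into arbitrarily fast linear rates, and an enumeration removes the need for prior knowledge.

We also give a result with an implementable method. Theorem 4.2 shows that Kelley's method, restarted in shrinking balls, converges locally linearly for every $PC^2$ function with quadratic growth, at a rate independent of the dimension.

Section 2 constructs the second-order model. Section 3 proves the main theorem and treats $(P)$ when $K$ is a finite union of polyhedra. Section 4 contains the cutting-plane result and the application to bilevel programs. Section 5 concludes.

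## 2 Preliminaries and preliminary results

The norm $\|\cdot\|$ is Euclidean. A sequence $x^N$ converges to $x^*$ *R-superlinearly* if $\|x^N-x^*\|^{1/N}\to0$. A mapping is $PC^2$ if it is locally a continuous selection of finitely many $C^2$ mappings. A function $f$ has *quadratic growth* at $x^*$ if, for some $\mu>0$,

$$
f(x)\ge f(x^*)+\mu\|x-x^*\|^2\quad\text{for all $x$ near }x^*. \tag{2.1}
$$

**Definition 2.1** ([15, Definition 2.8]). Let $f$ be Lipschitz near $x^*$ and directionally differentiable at $x^*$. It is *second-order gph-regular at $x^*$ in direction $d$* if the limit

$$
f''(x^*;d,w)=\lim_{t\downarrow0}\frac{f(x^*+td+\frac12t^2w)-f(x^*)-tf'(x^*;d)}{\frac12t^2}
$$

exists for every $w$, and

$$
f(x^*+td+\tfrac12t^2w)=f(x^*)+tf'(x^*;d)+\tfrac12t^2f''(x^*;d,w)+o(t^2)\quad\text{as } t\downarrow0,\ tw\to0. \tag{2.2}
$$

If this holds for all $d$, then $f$ is *second-order gph-regular at $x^*$*.

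In [15], condition (2.2) is stated along paths $w(t)$. This is equivalent, since a subsequence of any violating sequence lies on such a path.

**Proposition 2.2** ([15, Propositions 2.12 and 2.14]). *Every $PC^2$ mapping is second-order gph-regular. A composition of second-order gph-regular mappings is second-order gph-regular.*

For a second-order gph-regular function, (2.1) holds exactly when $f'(x^*;\cdot)\ge0$ and $\inf_wf''(x^*;d,w)>0$ for every $d\ne0$ with $f'(x^*;d)=0$. Sufficiency is [15, Theorem 3.7], and necessity is immediate.

We need (2.2) only in certain directions. Write $p=f'(x^*;\cdot)$ and define the subspace

$$
U=\{d:\ p(h+sd)=p(h)\text{ for all }h\in\mathbb R^n,\ s\in\mathbb R\}.
$$

Our standing assumption, up to Theorem 3.6, is the following.

**(H)** The function $f$ is $L$-Lipschitz near $x^*$, is directionally differentiable at $x^*$, satisfies (2.1), and is second-order gph-regular at $x^*$ in every direction $d\in U$.

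**Example 2.3.** Let $f=f_0+\|G(\cdot)\|$ satisfy (2.1), where $f_0$ and $G$ are $C^2$ and $G(x^*)=0$. For $d\in U$ we have $p(d)+p(-d)=0$, so $\mathcal JG(x^*)d=0$. Taylor's formula then gives (2.2), and (H) holds.

The restriction to $U$ matters here. Contrary to [15, Example 2.10], the Euclidean norm in dimension at least two violates (2.2) at the origin for $d\neq0$. For orthonormal $d,e$ and $w=t^{-1/2}e$, the remainder is $t^2/8+o(t^2)$.

We use different scales along $U$ and across it, as in $\mathcal{VU}$-theory [9]. Let $k=\dim U$ and $m=n-k$; either may be zero. After permuting coordinates, $U=\{(u,A^*u):u\in\mathbb R^k\}$ for some matrix $A^*$. For $z=(u,v)\in\mathbb R^k\times\mathbb R^m$ and $t>0$, set

$$
\delta_tz=(tu,t^2v),\qquad \phi_t(u,v)=\frac{f\big(x^*+t(u,A^*u)+t^2(0,v)\big)-f(x^*)}{t^2}.
$$

Let $\mathcal P(z)$ be the set of cluster values of $\phi_t(z')$ as $t\downarrow0$ and $z'\to z$.

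**Proposition 2.4.** *Under (H), the following hold.*

1. *The functions $\phi_t$ are locally bounded, uniformly for small $t$, and $\mathcal P$ has nonempty values and closed graph. For some $C_0$, every $y\in\mathcal P(u,v)$ satisfies*
$$
|y-p(0,v)|\le C_0\|u\|^2,\qquad y\ge\mu\|u\|^2. \tag{2.3}
$$
2. *We have $\mathcal P(\delta_\rho z)=\rho^2\mathcal P(z)$ for $\rho>0$. The function $P:=\max\mathcal P$ is upper semicontinuous. Both $P$ and $\min\mathcal P$ are $L$-Lipschitz in $v$.*
3. *The limit $P^w(u,v):=\lim_{s\downarrow0}P(u+sw,v)$ exists for all $u,w\in\mathbb R^k$ and $v\in\mathbb R^m$.*
4. *Let $\mathcal R$ be the set of $u$ such that $\mathcal P(u,v)$ is a singleton for every $v$. Then $\mathcal R$ is invariant under positive scaling, and its complement lies in a countable union $\mathcal N$ of affine hyperplanes.*

*Proof.* We first show that
$$
f(x^*+h)-f(x^*)-p(h)=O(\|h\|^2).
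$$
Otherwise there are $h_i\to0$ for which the left side has absolute value $t_i^2$ with $h_i/t_i\to0$. Since $f''(x^*;0,\cdot)=p$, this contradicts (2.2) for $d=0$ and $w_i=2h_i/t_i^2$.

Now $p(t(u,A^*u)+t^2(0,v))=t^2p(0,v)$, so part 1 follows from this estimate and (2.1). Part 2 follows from $\phi_t\circ\delta_\rho=\rho^2\phi_{\rho t}$ and the $L$-Lipschitz dependence of $\phi_t$ on $v$. The latter also allows us to keep $v$ fixed when taking cluster values.

Fix $v$ and $\tau>0$. Apply (2.2) with $d=(u,A^*u)$ to $\phi_t(u+e,v)$. The corresponding vector $w$ depends on $(t,e)$ only through $e/t$. Hence for each $u$ there is $\varepsilon>0$ such that

$$
|\phi_t(u+e,v)-\phi_{\rho t}(u+\rho e,v)|\le\tau\quad\text{if } \rho>0\text{ and } t,\ \rho t,\ \|e\|,\ \rho\|e\|\le\varepsilon. \tag{2.4}
$$

Taking upper limits gives $|P(u+e,v)-P(u+\rho e,v)|\le\tau$ whenever $\|e\|,\rho\|e\|<\varepsilon$. This is the Cauchy criterion for part 3.

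For part 4, let $E_j$ be the set of $u$ for which (2.4) holds with $\varepsilon=1/j$. These sets cover $\mathbb R^k$. Split each $E_j$ into countably many parts of diameter less than $1/(2j)$.

Suppose that $u$ belongs to a part lying in no hyperplane. Choose $u_1,\dots,u_k$ in that part so that the vectors $u_i-u$ form a basis. Apply (2.4) with center $u_i$ and ratio $\rho$, and then with center $u$ and ratio $1/\rho$. For small $t$, for $u'$ near $u$ and for $\rho$ near $1$, we obtain

$$
\big|\phi_t(u',v)-\phi_t\big(u'+(\rho^{-1}-1)(u_i-u),v\big)\big|\le2\tau.
$$

Combining $k$ such translations gives $|\phi_t(u',v)-\phi_t(u,v)|\le2k\tau$ for small $t$ and $u'$ near $u$. Since $\phi_t(u,v)$ converges, $\operatorname{diam}\mathcal P(u,v)\le4k\tau$.

Thus this bound holds outside countably many hyperplanes. Let $\tau$ and $v$ range over rational values, and use part 2. ∎

The algorithm does not know $x^*$, $A^*$ or $f(x^*)$. To describe these unknowns, let $\mathbb G$ be the Euclidean space of parameters

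$$
\theta=(a,A,b,c)\in\mathbb R^k\times\mathbb R^{m\times k}\times\mathbb R^m\times\mathbb R,
$$

and let $D=\dim\mathbb G$. Define

$$
\begin{aligned}
T_\theta(u,v)&=(u+a,\ v+Au+b+\tfrac12Aa),\\
\theta\theta'&=\big(a+a',\ A+A',\ b+b'+\tfrac12(Aa'-A'a),\ c+c'\big),\\
\delta_\rho\theta&=(\rho a,\rho A,\rho^2b,\rho^2c).
\end{aligned}
$$

Direct calculation shows that $\mathbb G$ is a group with $\theta^{-1}=-\theta$, that each $\delta_\rho$ is an automorphism, and that
$$
T_\theta T_{\theta'}=T_{\theta\theta'},\qquad T_{\delta_\rho\theta}\,\delta_\rho=\delta_\rho T_\theta .
$$
Left translations are affine and preserve volume. The map $\delta_\rho$ multiplies volume by $\rho^Q$, where $Q=k+km+2m+2$. We write $B$ for the closed unit ball of $\mathbb G$ and put $\Theta=2B$.

The true parameter $\theta^*$ is defined by $T_{\theta^*}(u,v)=x^*+(u,A^*u+v)$ and $c^*=f(x^*)$. A *frame* is a pair $(\hat\theta,r)$ with $\hat\theta\in\mathbb G$ and $r>0$. If $\theta^*=\hat\theta\,\delta_r\theta$, then one evaluation of $f$ gives

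$$
r^{-2}\big[f(T_{\hat\theta}\delta_rz)-\hat c\big]=c+\phi_r(T_{-\theta}z). \tag{2.5}
$$

For small $r$, these observations are described by
$$
\mathcal F(\theta,z):=c+\mathcal P(T_{-\theta}z).
$$
This set-valued mapping is locally bounded, has closed graph, and satisfies

$$
\mathcal F(\hat\theta\,\delta_\rho\theta,\ T_{\hat\theta}\delta_\rho z)=\hat c+\rho^2\mathcal F(\theta,z). \tag{2.6}
$$

## 3 Superlinear convergence for nonsmooth optimization problems by function values

### 3.1 Locating the parameter

By a *tree* we mean a finite decision tree of the following kind. Each inner node carries a point $z$ and finitely many thresholds. The thresholds cut $\mathbb R$ into closed intervals $I$, one for each child.

The *cell* of a leaf is the set of $\theta$ such that $\mathcal F(\theta,z)$ meets $I$ for every pair $(z,I)$ on the path to that leaf. Cells are closed. Attaching a tree to a leaf intersects the corresponding cells. By (2.6), a tree can be *transported* to a frame $(\hat\theta,\rho)$, which turns each cell $C$ into $\hat\theta\,\delta_\rho C$.

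We first show that a guess for the component $a$ can be checked with a number of evaluations that does not depend on the accuracy.

**Lemma 3.1.** *Let $N_1=2(k+1)(n+1)$. For every $\hat a\in\mathbb R^k$ and $\beta>0$, there is a tree of depth at most $N_1$ in which each cell $C$ either misses $\Sigma:=\{\theta\in\Theta:a=\hat a\}$ or satisfies $\operatorname{diam}(C\cap\Theta)\le\beta$.*

*Proof.* Say that a finite set $Z$ *separates* $\theta$ and $\theta'$ if $\mathcal F(\theta,z)\cap\mathcal F(\theta',z)=\emptyset$ for some $z\in Z$. We claim the following for every $\varepsilon'>0$.

- **(S1)** Some set of at most $(k+1)(m+1)$ points separates any two elements of $\Sigma$ at distance at least $\varepsilon'$.
- **(S2)** For each $\hat\theta\in\Theta$, some set of at most $(k+1)(m+1+2k)$ points separates $\hat\theta$ from every element of $\Theta$ at distance at least $\varepsilon'$.

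By (2.6), we may assume $\hat a=0$ in (S1) and $\hat\theta=0$ in (S2), provided that $\Theta$ is replaced by another compact set.

*Proof of (S1).* The function $q=p(0,\cdot)$ is nonnegative, Lipschitz and positively homogeneous. Its gradients affinely span $\mathbb R^m$. Otherwise $\langle\nabla q,e\rangle$ would be constant almost everywhere for some $e\ne0$, so $q$ would be affine along all lines parallel to $e$. Since $q\ge0$, it would be constant along them, giving $(0,e)\in U$, which is impossible.

Choose points $d_0,\dots,d_m$ of differentiability whose gradients $g_j=\nabla q(d_j)$ are affinely independent. Given $\varepsilon\in(0,1)$, let $Z_1$ consist of the points
$$
(u,Md_j),\qquad u\in\{0,\varepsilon e_1,\dots,\varepsilon e_k\},\quad 0\le j\le m,
$$
where the $e_i$ are the coordinate vectors. Put $\omega_\theta(u)=Au+b-\frac12Aa$. For $M$ large enough, uniformly on our compact set,

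$$
\big|q(Md_j-\omega_\theta(u))-Mq(d_j)+\langle g_j,\omega_\theta(u)\rangle\big|\le\varepsilon^2.
$$

Suppose that $Z_1$ does not separate $\theta$ and $\theta'$, where $a'=0$. The vectors $(1,g_j)$ form a basis of $\mathbb R^{m+1}$. Hence (2.3) gives

$$
|c-c'|+\|\omega_\theta(u)-\omega_{\theta'}(u)\|\le C_1(\|a\|^2+\varepsilon^2),\qquad u=0,\varepsilon e_1,\dots,\varepsilon e_k, \tag{3.1}
$$

with $C_1$ independent of $\varepsilon$. If also $\|a\|\le\varepsilon$, it follows that $\|\theta-\theta'\|=O(\varepsilon)$. Taking $\varepsilon$ small proves (S1).

*Proof of (S2).* By (3.1), it remains to separate $0$ from those $\theta$ for which $\|a\|>\varepsilon$ and $|c|\le2C_1\|a\|^2\le C_2\|a\|$. We may assume $k\ge1$. For $\xi\in\{\pm e_1,\dots,\pm e_k\}$, set

$$
\alpha_\xi=\inf\{P(u,v)/\langle\xi,u\rangle^2:\ u\in\mathcal R,\ \langle\xi,u\rangle>0,\ v\in\mathbb R^m\}\in[\mu,\infty).
$$

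Let $M'=(C_2+1)\sqrt k/(2\mu)$. By homogeneity and upper semicontinuity, the inequalities

$$
\langle\xi,u\rangle>M',\qquad P(u,v)<\alpha_\xi\langle\xi,u\rangle^2+\varepsilon
$$

define a nonempty open set. Choose $k+1$ points $z^i=(u^i,v^i)$ in it such that, for every $a$, at least one $u^i-a$ lies outside $\mathcal N$.

Almost every choice has this property. Indeed, the normals of any $k+1$ hyperplanes, with repetitions allowed, are linearly dependent. The existence of an $a$ placing each $u^i-a$ on the $i$th hyperplane therefore imposes a nontrivial affine equation on $(u^0,\dots,u^k)$. Only countably many such equations occur.

Given $\theta$ as above, choose $\xi$ with $-\langle\xi,a\rangle\ge\|a\|/\sqrt k$, and then $i$ with $u^i-a\in\mathcal R$. The only element of $\mathcal F(\theta,z^i)$ is at least

$$
c+\alpha_\xi\langle\xi,u^i-a\rangle^2\ \ge\ \alpha_\xi\langle\xi,u^i\rangle^2+\|a\|\ >\ \max\mathcal F(0,z^i).
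$$

Adding these $2k(k+1)$ points to $Z_1$ proves (S2).

*Construction of the tree.* Suppose that $Z$ separates every pair in a compact set of pairs. Then
$$
\max_{z\in Z}\ \min\{|y-y'|:\ y\in\mathcal F(\theta,z),\ y'\in\mathcal F(\theta',z)\}
$$
is lower semicontinuous and has a positive minimum on that set. Querying all points of $Z$ with sufficiently fine thresholds gives a tree in which no cell contains both members of such a pair.

Apply this to (S2) with $\varepsilon'=\beta/2$, for each $\hat\theta\in\Sigma$. In the resulting tree $\mathcal T_{\hat\theta}$, every cell containing $\hat\theta$ meets $\Theta$ in a set of diameter at most $\beta$. The other cells all miss some open neighborhood $O_{\hat\theta}$ of $\hat\theta$.

Now apply (S1) with $\varepsilon'$ smaller than a Lebesgue number of the cover $\{O_{\hat\theta}\}$ of $\Sigma$. Each cell of the resulting tree that meets $\Sigma$ does so inside a single $O_{\hat\theta}$. Attach $\mathcal T_{\hat\theta}$ to its leaf. The combined tree has the required property and depth at most $N_1$. ∎

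The next lemma is the main step. It plays the role of Euler's identity for a homogeneous function that need not be continuous in $u$.

**Lemma 3.2.** *Fix $w\in\mathbb R^k$ and put $\psi_\theta=c+P^w\circ T_{-\theta}$. Let $\mathcal H\subset\mathbb G$ be an affine subspace of dimension $j$ whose projection $H$ onto the $a$-component is not a point. There is a nonempty bounded open subset $\Omega$ of $H\times\mathbb R^m$ with the following property. For all affinely independent $\theta_0,\dots,\theta_j\in\mathcal H\cap\Theta$, the set*

$$
S=\{z\in\Omega:\ \psi_{\theta_0}(z)=\dots=\psi_{\theta_j}(z)\}
$$

*has Lebesgue measure zero in $H\times\mathbb R^m$.*

*Proof.* By Proposition 2.4, $P^w$ is Borel, locally bounded and $L$-Lipschitz in $v$. It also satisfies $P^w(u,v)\ge\mu\|u\|^2$ and $P^w\circ\delta_\rho=\rho^2P^w$.

Choose an affine map $u\mapsto\bar\theta(u)=(u,\bar A(u),\bar b(u),\bar c(u))$ from $H$ into $\mathcal H$. Since $H$ is unbounded and $\bar c$ is affine, the conditions

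$$
L\|v-\bar b(u)-\tfrac12\bar A(u)u\|<1,\qquad \min_{\theta\in\Theta}\big(c+\mu\|u-a\|^2\big)>\bar c(u)+2 \tag{3.2}
$$

define a nonempty open subset of $H\times\mathbb R^m$. Let $\Omega$ be a ball in it. Suppose that $S$ has positive measure.

The maps $D_i^\rho=T_{\theta_i}\delta_\rho T_{-\theta_i}$ preserve $H\times\mathbb R^m$ and satisfy

$$
\begin{aligned}
D_i^\rho(u,v)&=\big(a_i+\rho(u-a_i),\ v+(\rho-1)(2v-2b_i-A_iu)+O((\rho-1)^2)\big),\\
\psi_{\theta_i}(D_i^\rho z)-c_i&=\rho^2\big(\psi_{\theta_i}(z)-c_i\big).
\end{aligned} \tag{3.3}
$$

Let $\lambda_i(u)$ be the barycentric coordinates of $\bar\theta(u)$ with respect to $\theta_0,\dots,\theta_j$. For $z=(u,v)\in\Omega$ and small $t>0$, define

$$
\gamma_i=1+t\sum_{i'<i}\lambda_{i'}(u),\qquad \rho_i=\gamma_i/\gamma_{i+1},\qquad z_0=z,\qquad z_{i+1}=D_i^{\rho_i}z_i .
$$

Write $z_i=(u_i,v_i)$. Then $\gamma_{i+1}u_{i+1}=\gamma_iu_i+t\lambda_ia_i$. Since $\sum_i\lambda_i=1$ and $\sum_i\lambda_ia_i=u$, summation gives the exact identity $u_{j+1}=u$. Moreover $\rho_i=1-t\lambda_i+O(t^2)$, so

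$$
v_{j+1}-v=-2t\big(v-\bar b(u)-\tfrac12\bar A(u)u\big)+O(t^2). \tag{3.4}
$$

All remainders here and below are uniform on $\Omega$.

As $t\downarrow0$, each map $z\mapsto z_i$ tends to the identity in $C^1(\overline\Omega)$. Approximating the indicator of $S$ in $L^1$ by continuous functions shows that the measure of $\{z\in S:z_i\notin S\}$ tends to zero. For every small $t$, we can therefore choose $z$ such that $z_0,\dots,z_{j+1}$ all lie in $S$.

Let $y_i$ be the common value of $\psi_{\theta_0},\dots,\psi_{\theta_j}$ at $z_i$. By (3.3), $y_{i+1}-c_i=\rho_i^2(y_i-c_i)$. Hence

$$
y_{j+1}-y_0=-2t\big(y_0-\bar c(u)\big)+O(t^2).
$$

The second inequality in (3.2) gives $|y_{j+1}-y_0|\ge4t-O(t^2)$. On the other hand, $z_{j+1}$ and $z_0$ have the same $u$-component. Lipschitz continuity in $v$, (3.4) and the first inequality in (3.2) give $|y_{j+1}-y_0|\le2t+O(t^2)$. These bounds are incompatible for small $t$. ∎

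**Proposition 3.3.** *Let $N_0=N_1+D$. For every finite Borel measure $\nu$ on $\Theta$ and all $\beta,\gamma>0$, there is a tree of depth at most $N_0$ in which each cell satisfies*

$$
\operatorname{diam}(C\cap\Theta)\le\beta\qquad\text{or}\qquad\nu(C\cap\Theta)<\gamma .
$$

*Proof.* If $\nu=0$, a single leaf suffices. Otherwise let $\mathcal H$ be the affine hull of the support of $\nu$. We prove the depth bound $N_1+j$ by induction on $j=\dim\mathcal H$. If the projection $H$ is a point, and in particular if $j=0$, Lemma 3.1 applies. Assume that $H$ is not a point.

For fixed $u$ and $a$, almost every $w\in\mathbb R^k$ satisfies

$$
u-a+w/i\notin\mathcal N\quad\text{for all }i\in\mathbb N. \tag{3.5}
$$

By Fubini's theorem, we can fix $w$ such that, for almost every $u\in H$, condition (3.5) holds for $\nu$-almost every $\theta$. Apply Lemma 3.2 with this $w$. A second use of Fubini's theorem gives a point $z=(u,v)\in\Omega$ with two properties:

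- Condition (3.5) holds for $\nu$-almost every $\theta$.
- With $Y(\theta):=\psi_\theta(z)$, the affinely independent $(j+1)$-tuples on which $Y$ is constant form a $\nu^{j+1}$-null set.

Let $\nu_y$ be the restriction of $\nu$ to $\{Y=y\}$. For every $y$, its support is empty or has affine dimension less than $j$. Otherwise, small neighborhoods of $j+1$ affinely independent support points would contradict the second property.

By induction, there is a tree $\mathcal T_y$ for $(\nu_y,\beta,\gamma/3)$ of depth at most $N_1+j-1$. Choose $\tau_y\in(0,1)$ with
$$
\nu\{0<|Y-y|<2\tau_y\}<\gamma/3 .
$$
Let $|Y|\le M$ on $\Theta$. Cut $[-M-1,M+1]$ into finitely many closed intervals, each contained in some $(y-\tau_y,y+\tau_y)$. Let $\tau$ be the least of the finitely many $\tau_y$ used.

Put $z_i=(u+w/i,v)$. By (3.5) and Proposition 2.4, for $\nu$-almost every $\theta$ the sets $\mathcal F(\theta,z_i)$ are singletons converging to $Y(\theta)$. Hence, for some $i$, the set
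$$
E=\{\theta\in\Theta:\ \mathcal F(\theta,z_i)\not\subset(Y(\theta)-\tau,Y(\theta)+\tau)\}
$$
has $\nu(E)<\gamma/3$.

Query $z_i$ at the root, with the intervals just chosen and the two remaining half-lines. Attach the corresponding $\mathcal T_y$ to each bounded interval.

Within $\Theta$, the cells of the half-lines lie in $E$. Every other cell lies in a cell $C'$ of some $\mathcal T_y$, and also in $E\cup\{|Y-y|<2\tau_y\}$. If $\operatorname{diam}(C'\cap\Theta)>\beta$, its measure is at most
$$
\nu(E)+\nu\{0<|Y-y|<2\tau_y\}+\nu_y(C'\cap\Theta)<\gamma .
$$
This completes the induction. ∎

The depth $N_0$ does not depend on $\beta$ or $\gamma$. We exploit this by a volume argument in the spirit of the halving algorithm of learning theory [14].

**Proposition 3.4.** *Let $\beta\in(0,1)$. For every sufficiently large integer $s$, there is a tree of depth at most $N_0(Q+2)s$ in which each cell satisfies $C\cap B\subset\theta_C\,\delta_{\beta^s}B$ for some $\theta_C\in\mathbb G$.*

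*Proof.* Every subset of $\Theta$ of sufficiently small diameter lies in a left translate of $\delta_\beta B$. Thus Proposition 3.3 gives, for each probability measure $\nu$ on $\Theta$, a number $\sigma\in(0,1]$ and a tree of depth at most $N_0$ whose cells are of two types:

- **Type I:** $C\cap\Theta\subset\theta_C\,\delta_\beta B$ for some $\theta_C$.
- **Type II:** $\nu\big((C\cap\Theta)+\sigma B\big)<\beta$.

The finitely many type II inequalities concern closed sets, so they persist in a weak neighborhood of $\nu$. The probability measures on $\Theta$ form a weakly compact set. Hence $\sigma$ can be chosen independently of $\nu$.

Choose $\varepsilon_0>0$ such that $\theta\,\delta_{\varepsilon_0}B\subset\theta+\sigma B$ for all $\theta\in B$. Put $\varepsilon=\varepsilon_0\beta^s$.

We grow a tree in rounds. At each current leaf we keep the intersection $W$ of its cell with $B$, and a frame $(\hat\theta,\rho)$ with $W\subset\hat\theta\,\delta_\rho B$. Initially $W=B$ and the frame is $(0,1)$. A branch stops when $W=\emptyset$ or $\rho=\beta^s$.

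At any other leaf, let $W'=\delta_{1/\rho}(\hat\theta^{-1}W)\subset B$. Let $\nu$ be normalized Lebesgue measure on the product set $W'\,\delta_{\varepsilon/\rho}B$, which lies in $\Theta$. Attach the tree for $\nu$, transported to $(\hat\theta,\rho)$.

At a leaf of type I, pass to the frame $(\hat\theta\,\delta_\rho\theta_C,\ \beta\rho)$. At a leaf of type II, keep the frame. In that case

$$
(W'\cap C)\,\delta_{\varepsilon/\rho}B\ \subset\ \big(W'\,\delta_{\varepsilon/\rho}B\big)\cap\big((C\cap\Theta)+\sigma B\big),
$$

so $\operatorname{vol}(W\delta_\varepsilon B)$ is multiplied by a factor less than $\beta$.

This volume never increases along a branch. It is initially at most $2^D\operatorname{vol}B$, and it is at least $\varepsilon^Q\operatorname{vol}B$ while $W\ne\emptyset$. A branch therefore has at most $Qs+c_0$ rounds of type II, where $c_0$ is independent of $s$. It has at most $s$ rounds of type I. The claim follows for $s\ge c_0$. ∎

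### 3.2 The algorithm

A *program* consists of the following finite data:

- a permutation of the coordinates and a splitting $n=k+m$;
- a tree of positive depth with rational points and thresholds;
- a rational parameter $\theta'$ at each leaf;
- a rational $\eta\in(0,1)$ and a rational initial frame.

In the frame $(\hat\theta,r)$, the program descends the tree using the left side of (2.5) as the answer at $z$, with ties resolved to the left. At a leaf it passes to the frame $(\hat\theta\,\delta_r\theta',\ \eta r)$ and returns to the root. Programs can be enumerated, and they use only values of $f$.

**Proposition 3.5.** *Assume (H). For every $\Lambda\in\mathbb N$ and every neighborhood of $x^*$, there is a program whose evaluation points $x_1,x_2,\dots$ lie in that neighborhood and satisfy*

$$
f(x_N)-f(x^*)\le2^{-\Lambda N}\quad\text{for all }N. \tag{3.6}
$$

*Proof.* Choose a rational $\beta>0$ with $2\beta\le2^{-\Lambda N_0(Q+2)}$, and take a tree from Proposition 3.4. Put $N_*=N_0(Q+2)s$ and $\eta=2\beta^s$, so that $\eta\le2^{-\Lambda N_*}$. For each leaf, choose a rational $\theta'$ with
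$$
C\cap B\subset\operatorname{int}(\theta'\,\delta_\eta B).
$$

We claim that there is $\bar r>0$ with the following property. Move the points and thresholds of the tree by at most $\bar r$, and let $r\le\bar r$ and $\theta\in B$. Then the answers $c+\phi_r(T_{-\theta}z)$ lead to a leaf with $\theta\in\theta'\,\delta_\eta B$.

If not, take counterexamples with $\bar r\to0$. After passing to a subsequence, they reach the same leaf, and their parameters and answers converge. By the definition of $\mathcal P$, the limiting parameter lies in $C\cap B$ for that leaf. It is thus interior to $\theta'\,\delta_\eta B$, a contradiction.

Make the tree rational by such a perturbation. Choose a rational initial frame $(\hat\theta,r_0)$ with $r_0\le\min\{\bar r,1\}$ and $\theta^*\in\hat\theta\,\delta_{r_0}B$. By (2.5) and the claim, the inclusion $\theta^*\in\hat\theta\,\delta_rB$ holds in every later frame.

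The evaluation points in such a frame are $T_{\theta^*}\delta_rT_{-\theta}z$ with $\theta\in B$. They lie within $C_3r$ of $x^*$, where $C_3$ is independent of $r_0$. The $N$th evaluation has $r\le r_0\eta^{N/N_*-1}$. Therefore
$$
f(x_N)-f(x^*)\le LC_3r_0\eta^{-1}2^{-\Lambda N}.
$$
Taking $r_0$ small completes the proof. ∎

The program in Proposition 3.5 depends on $f$. We remove this dependence by identification through enumeration [6] and time sharing [10].

**Theorem 3.6 (Superlinear convergence).** *Let $X\subset\mathbb R^n$ be a closed cube. There is a deterministic algorithm, using only exact function values on $X$, with the following property. Let $f:X\to\mathbb R$ be continuous, with a unique minimizer $x^*$ that is interior to $X$ and satisfies (H). Let $x^N$ be a best point among the first $N$ points evaluated. Then*

$$
\lim_{N\to\infty}\|x^N-x^*\|^{1/N}=0 .
$$

*Assumption (H) holds, in particular, if $f$ has quadratic growth at $x^*$ and is second-order gph-regular at $x^*$ or $PC^2$ near $x^*$.*

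*Proof.* Fix a dense sequence in $X$ and an enumeration of all programs. For $\Lambda\in\mathbb N$, define a process $\mathcal A_\Lambda$ that alternates between one step of its current program and an evaluation at the next point of the dense sequence. It abandons the current program and starts the next one in either of two cases:

- The program asks for a point outside $X$.
- For some evaluation point $x_N$ of the program, a value smaller than $f(x_N)-2^{-\Lambda N}$ has been observed.

The program of Proposition 3.5 would never be abandoned. Hence $\mathcal A_\Lambda$ eventually keeps one program forever. By density and continuity, that program satisfies (3.6). After $N$ evaluations, the best value found by $\mathcal A_\Lambda$ therefore exceeds $f(x^*)$ by at most $C_\Lambda2^{-\Lambda N/2}$, where $C_\Lambda$ depends on $f$ but not on $N$.

The algorithm runs all the processes $\mathcal A_{4^i}$, $i\ge1$. It gives to $\mathcal A_{4^i}$ those evaluations whose index is an odd multiple of $2^{i-1}$. This process receives at least $2^{-i}N-1$ of the first $N$ evaluations. Consequently

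$$
\limsup_{N\to\infty}\big(f(x^N)-f(x^*)\big)^{1/N}\le2^{-2^{i-1}}\quad\text{for every }i .
$$

Uniqueness of the minimizer gives $x^N\to x^*$, and (2.1) gives the asserted rate. The last statement follows from Definition 2.1 and Proposition 2.2. ∎

### 3.3 Sharpness and constraints

The following argument uses a resisting oracle, as in [18].

**Proposition 3.7.** *There is $\bar\varepsilon>0$ with the following property. Let $\varepsilon_N\in(0,\bar\varepsilon]$, and consider any deterministic method on $[-1,1]$ that uses values and derivatives. There is a strongly convex $C^{1,1}$ function with an interior minimizer $x^*$ such that, for all $N$, the first $N$ queries have distance at least $\frac12\varepsilon_1\cdots\varepsilon_N$ from $x^*$. If $\varepsilon_N\to0$, the function is $C^2$.*

*Proof.* Let $\chi$ be smooth, supported in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$. Start with $f_0(x)=x^2$, $a_0=0$ and $r_0=1$. Put $r_N=\varepsilon_Nr_{N-1}$ and $a_N=a_{N-1}\pm r_N$. Choose the sign so that the $N$th query lies outside $I_N=(a_N-r_N,a_N+r_N)$. Answer that query using

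$$
f_N(x)=f_{N-1}(x)-2(a_N-a_{N-1})(x-a_{N-1})\,\chi\Big(\frac{x-a_{N-1}}{r_{N-1}}\Big).
$$

For $\bar\varepsilon\le\frac14$, the interval $I_N$ lies in the middle half of $I_{N-1}$, where $f_N(x)-(x-a_N)^2$ is constant. Later corrections do not change earlier answers. The $f_N$ converge in $C^1$ to a function $f$ whose derivative vanishes at $x^*=\lim a_N$.

The second derivative of the $N$th correction is $O(\varepsilon_N)$, and these second derivatives have disjoint supports. Thus $1\le f''\le3$ away from $x^*$ if $\bar\varepsilon$ is small. If $\varepsilon_N\to0$, then $f''(x)\to2$ as $x\to x^*$, so $f$ is $C^2$.

Finally, the first $N$ queries lie outside $I_N$, whereas $|x^*-a_N|\le r_N/2$. ∎

Letting $\varepsilon_N$ decrease slowly shows that no prescribed superlinear rate can replace the conclusion of Theorem 3.6. Taking $\varepsilon_N$ constant shows that its second-order hypothesis cannot simply be dropped, even for strongly convex $C^{1,1}$ functions.

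Let $\Psi$ be the feasible set of $(P)$. The *metric subregularity constraint qualification* (MSCQ) holds at $x^*\in\Psi$ if $d(x,\Psi)\le\kappa_0\,d(G(x),K)$ for some $\kappa_0>0$ and all $x$ near $x^*$. Write $d_1$ for the $\ell_1$-distance.

**Corollary 3.8.** *Let $f$ and $G$ be second-order gph-regular at $x^*\in\Psi$, and let $K$ be a finite union of polyhedra. Assume that the MSCQ holds and that (2.1) holds for feasible $x$, as it does under the sufficient condition of [15, Corollary 3.8]. For every large $\rho$, the function*

$$
f_\rho=f+\rho\,d_1(G(\cdot),K)
$$

*is second-order gph-regular and has quadratic growth at $x^*$. Hence Theorem 3.6 applies to $f_\rho$ on every sufficiently small cube containing $x^*$ in its interior.*

*Proof.* The function $d_1(\cdot,K)$ is piecewise affine, so Proposition 2.2 gives gph-regularity. Let $\rho\ge\kappa_0(L+1)$, where $L$ is a Lipschitz modulus of $f$. For $x$ near $x^*$, let $\bar x$ be a nearest feasible point. Then

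$$
f_\rho(x)\ge f(\bar x)+\|x-\bar x\|\ge f(x^*)+\mu\|\bar x-x^*\|^2+\|x-\bar x\|\ge f(x^*)+\tfrac\mu2\|x-x^*\|^2 ,
$$

where the last step uses $\|x-\bar x\|\le1/\mu$. ∎

## 4 Convergence rates for the bilevel problem

### 4.1 A cutting-plane method for piecewise $C^2$ functions

Suppose that $f$ satisfies (2.1) and is, near $x^*$, a continuous selection of $C^2$ functions $f_1,\dots,f_\ell$. After discarding inactive pieces, $f_i(x^*)=f(x^*)$ for all $i$. Choose $\Gamma\ge\mu$ such that $\|\nabla^2f_i\|\le\Gamma$ near $x^*$.

At $x$, the oracle returns $f(x)$ and $g(x)=\nabla f_i(x)$ for some $i$ with $f_i(x)=f(x)$. It does not reveal $i$.

Given a center $x$ and a radius $\Delta$, one iteration runs Kelley's method [8] in the ball. Start with $z_1=x$, and for $j=1,2,\dots$ compute

$$
\hat f_j(z)=\max_{i\le j}\{f(z_i)+\langle g(z_i),z-z_i\rangle\},\qquad z_{j+1}\in\operatorname*{argmin}_{\|z-x\|\le\Delta}\hat f_j(z).
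$$

Return $x^+=z_{j+1}$ as soon as

$$
f(z_{j+1})\le\hat f_j(z_{j+1})+2\Gamma\Delta^2. \tag{4.1}
$$

The subproblems are convex. The cuts need not lie below $f$, and $f(x^+)$ may exceed $f(x)$. The following estimate takes the place of convexity.

**Lemma 4.1.** *There is $C>0$ with the following property. Let $\lambda$ be a probability vector, let $\alpha\ge0$, and suppose that $f_i(x)\ge f(x^*)+\alpha$ whenever $\lambda_i>0$. Put $h=x-x^*$ and $\bar s=\sum_i\lambda_i\nabla f_i(x)$. Then, uniformly in $\lambda$ and $\alpha$ as $h\to0$,*

$$
\langle\bar s,h\rangle\ge\alpha-C\|\bar s\|\|h\|^2-o(\|h\|^2).
$$

*Proof.* Assume $f(x^*)=0$ and write $g_i=\nabla f_i(x^*)$. Among the vectors $\zeta$ with $0\le\zeta\le\lambda$ and $\sum\zeta_ig_i=\sum\lambda_ig_i$, choose one with least sum. Then $0\notin\operatorname{co}\{g_i:\zeta_i>0\}$, since otherwise the sum could be reduced. There are only finitely many index sets, so for some constant $C'$,

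$$
\sum\zeta_i\le C'\Big\|\sum\lambda_ig_i\Big\|\le C'(\|\bar s\|+\Gamma\|h\|).
$$

Taylor's formula gives
$$
\langle\nabla f_i(x),h\rangle=2f_i(x)-\langle g_i,h\rangle+o(\|h\|^2),\qquad \langle g_i,h\rangle\le f_i(x)+\tfrac\Gamma2\|h\|^2 .
$$
Consequently

$$
\langle\bar s,h\rangle\ge\sum(2\lambda_i-\zeta_i)f_i(x)-\tfrac\Gamma2\|h\|^2\sum\zeta_i-o(\|h\|^2).
$$

The first sum is at least $\alpha$, and the claim follows. ∎

**Theorem 4.2 (Linear convergence).** *In the setting above, let $0<\kappa\le\mu/(16\Gamma)$. There is $\bar R>0$, depending on the pieces, $\mu$ and $\kappa$, with the following property. Suppose that $\|x^0-x^*\|\le R_0\le\bar R$, and put $R_j=(1-\kappa^2/2)^{j/2}R_0$. Let $x^{j+1}$ be the result of one iteration with center $x^j$ and radius $\kappa R_j$. Then*

$$
\|x^j-x^*\|\le R_j\quad\text{for all }j,
$$

*and each iteration makes at most $\ell+1$ oracle calls. For $\kappa=\mu/(16\Gamma)$, accuracy $\varepsilon\le R_0/2$ is reached in $O\big(\ell(\Gamma/\mu)^2\log(R_0/\varepsilon)\big)$ calls, with an absolute implied constant.*

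*Proof.* Let $\|x-x^*\|\le R$ and $\Delta=\kappa R$. On the ball, each cut differs from its piece by at most $2\Gamma\Delta^2$. Thus (4.1) holds at the latest when the oracle uses a piece for the second time. This bounds the number of calls.

Put $h=x^+-x^*$ and $r=\|h\|\le2R$. We must show that $r^2\le(1-\kappa^2/2)R^2$. We may assume $r\ge R/2$, so that $\Delta\le2\kappa r$.

By optimality in the last subproblem, some convex combination $s$ of the slopes of the cuts active at $x^+$ satisfies
$$
s=0\qquad\text{or}\qquad x-x^+=\Delta s/\|s\| .
$$
Let $\bar s$ be the same combination of the gradients at $x^+$ of the corresponding pieces. Then $\|s-\bar s\|\le2\Gamma\Delta\le\mu r/4$. By (4.1) and (2.1), each of these pieces satisfies

$$
f_i(x^+)\ge f(x^+)-4\Gamma\Delta^2\ge f(x^*)+\tfrac{15}{16}\mu r^2 .
$$

For small $\bar R$, Lemma 4.1 now gives $\langle s,h\rangle\ge\frac12\mu r^2-C\|s\|r^2$. In particular $s\ne0$, and therefore

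$$
R^2\ge\Big\|h+\Delta\frac{s}{\|s\|}\Big\|^2\ge r^2+\Delta^2-2C\Delta r^2\ge r^2+\tfrac12\Delta^2 ,
$$

provided that $\bar R\le\kappa/(16C)$. Induction on $j$ completes the proof. ∎

### 4.2 Application to bilevel programs

Consider the lower-level problem
$$
\min_y f_{\rm L}(x,y)\quad\text{s.t.}\quad h(x,y)=0,\ \ g(x,y)\le0 .
$$
Let $y^*$ be a KKT point for $x=x^*$, and let the data be $C^3$ near $(x^*,y^*)$. Gradients in the following assumptions are taken with respect to $y$.

- **(A1)** The Mangasarian–Fromovitz constraint qualification (MFCQ) holds at $(x^*,y^*)$.
- **(A2)** The strong second-order sufficient condition (SSOSC) holds. That is, for every multiplier, the Hessian of the Lagrangian is positive definite on the subspace orthogonal to the gradients of the equalities and of the inequalities with positive multiplier.
- **(A3)** The constant rank constraint qualification (CRCQ) holds. That is, each subfamily of the gradients of the constraints active at $(x^*,y^*)$ has constant rank near that point.

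Under these assumptions there is a locally unique local solution $y(x)$ near $y^*$, and it is Lipschitz in $x$ [19, Theorems 1 and 2]. Given $C^2$ upper-level data $F,G,H$, the bi-local solutions studied in [15] correspond to local solutions of

$$
(SP)\qquad\min_xF(x,y(x))\quad\text{s.t.}\quad H(x,y(x))=0,\ \ G(x,y(x))\le0 .
$$

Define

$$
\widehat F_\rho(x)=F(x,y(x))+\rho\|H(x,y(x))\|_1+\rho\|\max\{G(x,y(x)),0\}\|_1 .
$$

**Theorem 4.3.** *Assume (A1)–(A3). Suppose that $x^*$ is feasible for $(SP)$, that the MSCQ holds there, and that the objective grows quadratically on the feasible set near $x^*$, as it does under [15, Theorem 4.9(ii)]. For every large $\rho$, the following hold.*

1. *On every sufficiently small cube containing $x^*$ in its interior, the algorithm of Theorem 3.6 applied to $\widehat F_\rho$ gives $(x^N,y(x^N))\to(x^*,y^*)$ R-superlinearly. Each evaluation needs one exact computation of $y(x)$ and no multipliers or sensitivities.*
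2. *Theorem 4.2 applies to $\widehat F_\rho$. Each oracle call needs $y(x)$, one vertex of the lower-level multiplier set, and the solution of one linear system.*

*Proof.* For $x$ near $x^*$, the multiplier set at $y(x)$ is a nonempty polytope by (A1). Take a vertex, and let $J$ index its positive inequality components. The gradients of $h$ and $g_J$ are linearly independent at $(x,y(x))$, and hence at $(x^*,y^*)$ by (A3).

After shrinking the neighborhood, every $J$ that occurs does so in every neighborhood of $x^*$. By linear independence, the multipliers associated with $J$ converge, as $x\to x^*$, to a multiplier at $x^*$ supported in $J$. At this limit, (A2) makes the Jacobian of the KKT system for the equalities $h=0$, $g_J=0$ nonsingular.

The implicit function theorem gives a $C^2$ solution $y^J$ of that system, and $y(x)=y^J(x)$ whenever $J$ occurs at a point $x$ close enough to $x^*$. Thus $y$ and $\widehat F_\rho$ are $PC^2$ near $x^*$.

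Corollary 3.8 now gives quadratic growth of $\widehat F_\rho$. Together with the Lipschitz continuity of $y$, it also gives part 1. For part 2, differentiating the KKT system yields $\mathcal Jy^J(x)$. The chain rule, with any active choice of signs in the penalty terms, then gives the gradient of an active piece of $\widehat F_\rho$. ∎

The following example shows the kind of degeneracy that these results allow.

**Example 4.4.** Let $x,y\in\mathbb R^2$, and consider
$$
\min\ \|x\|^2+y_1-y_2\quad\text{s.t.}\quad y\in\operatorname*{argmin}_{y'\ge0}\ (y_1'-x_2)^2+(y_2'-x_2+x_1^2)^2 .
$$
Assumptions (A1)–(A3) hold at the origin, and

$$
\widehat F(x)=\|x\|^2+\min\{\max\{x_2,0\},\,x_1^2\}\ \ge\ \|x\|^2 .
$$

So Theorem 4.3 applies. The function has a concave kink along $x_2=x_1^2$ for $x_1\neq0$, so it is not weakly convex in any neighborhood of the solution. Its directional derivative at the origin vanishes, although its gradient in the region $0<x_2<x_1^2$ tends to $(0,1)$. Here $U=\mathbb R^2$ and $\mathcal P((u_1,0))=[u_1^2,2u_1^2]$. The set-valued model of Section 2 thus arises already for a strongly convex quadratic lower level.

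## 5 Conclusions

Second-order gph-regularity and quadratic growth, which underlie the no-gap theory of [15], are enough for R-superlinear minimization from exact function values. No prescribed superlinear rate holds on this class. For $PC^2$ functions with quadratic growth, restarted cutting planes give a local linear rate that is independent of the dimension. Both results extend locally to bilevel programs under the assumptions of Theorem 4.3, without uniqueness of the lower-level multipliers.

Two questions remain open here. The first is whether a computationally efficient method can attain the conclusion of Theorem 3.6. The second is whether epi-regularity can replace gph-regularity in that theorem.

## References

[1] M. Anitescu, Degenerate nonlinear programming with a quadratic growth condition, *SIAM J. Optim.* 10 (2000).

[2] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, 2000.

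[3] V. Charisopoulos and D. Davis, A superlinearly convergent subgradient method for sharp semismooth problems, *Math. Oper. Res.* 49 (2024).

[4] D. Davis and L. Jiang, A local nearly linearly convergent first-order method for nonsmooth functions with quadratic growth, *Found. Comput. Math.* 25 (2025).

[5] B. Gebken and M. Ulbrich, Superlinear convergence in nonsmooth optimization via higher-order cutting-plane models, arXiv:2603.23236, 2026.

[6] E. M. Gold, Language identification in the limit, *Inform. Control* 10 (1967).

[7] X. Y. Han and A. S. Lewis, Survey descent: a multipoint generalization of gradient descent for nonsmooth optimization, *SIAM J. Optim.* 33 (2023).

[8] J. E. Kelley, The cutting-plane method for solving convex programs, *J. Soc. Indust. Appl. Math.* 8 (1960).

[9] C. Lemaréchal, F. Oustry and C. Sagastizábal, The $\mathcal U$-Lagrangian of a convex function, *Trans. Amer. Math. Soc.* 352 (2000).

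[10] L. A. Levin, Universal sequential search problems, *Probl. Inf. Transm.* 9 (1973).

[11] A. S. Lewis and F. M. Pirani, Strong growth and Goldstein subgradients in piecewise smooth optimization, arXiv:2608.20642, 2026.

[12] A. S. Lewis and C. J. S. Wylie, A simple Newton method for local nonsmooth optimization, arXiv:1907.11742, 2019.

[13] Z. Lin and Z. Zhang, Proximal bundle methods: global linear convergence under piecewise smoothness and universal acceleration, arXiv:2609.11480, 2026.

[14] N. Littlestone, Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm, *Mach. Learn.* 2 (1988).

[15] X. Liu, M. Xu and L. Zhang, Second-order optimality conditions for nonsmooth constrained optimization with applications to bilevel programming, arXiv preprint, November 2025.

[16] R. Mifflin, A superlinearly convergent algorithm for minimization without evaluating derivatives, *Math. Program.* 9 (1975).

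[17] R. Mifflin and C. Sagastizábal, A $\mathcal{VU}$-algorithm for convex minimization, *Math. Program.* 104 (2005).

[18] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[19] D. Ralph and S. Dempe, Directional derivatives of the solution of a parametric nonlinear program, *Math. Program.* 70 (1995).

[20] Z. Zhang and S. Sra, Linearly convergent algorithms for nonsmooth problems with unknown smooth pieces, arXiv preprint, 2025.
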